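# Proper Learning Does Not Imply Occam's Razor: Limits of Efficient Compression and Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Occam's razor is a basic recipe for efficient PAC learning: find a hypothesis that fits the sample and is much simpler than the sample. Can every class that is properly learnable in polynomial time be learned this way? The question goes back to Blumer, Ehrenfeucht, Haussler and Warmuth. Board and Pitt gave a positive answer for classes closed under exception lists, and boosting gives one when hypotheses may leave the class.

We show that the general answer is negative, under complexity assumptions. First, when simplicity means description length, the converse to Occam's razor holds for all classes if and only if $\mathsf{NP}=\mathsf{RP}$. Second, if one-way functions exist, there is a properly learnable Boolean class on which no polynomial-time proper algorithm can both fit its sample and generalize. This also rules out the VC-dimension form of the razor. Third, we determine how much training error can be forced. If a learner's hypotheses have length growing as $\varepsilon^{-a}$, then an Occam algorithm exists when $a<1$ and need not exist when $a=1$. For $a>1$, the worst-case number of training errors needed on $m$ examples has exponent exactly $1-1/a$. Our constructions adapt the poisoned fallbacks that Asilis et al. (2026) introduced for multiclass learning.

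## 1 Introduction

A central aim of computational learning theory is to reduce learning to an algorithmic problem about finite samples. A learner receives examples $x\sim D$ of length at most $n$, labeled by an unknown concept $c$ of size at most $s$ from a class $\mathcal C$. In polynomial time, it must find a hypothesis $h$ for which
$$L_D(h,c)=\Pr_{x\sim D}[h(x)\ne c(x)]$$
is small. The learner is *proper* if $h$ also comes from $\mathcal C$.

Blumer et al. (1987, 1989) supplied the standard reduction. An *Occam algorithm* takes $m$ labeled examples and efficiently finds a consistent hypothesis in $\mathcal C$ of complexity at most $\mathrm{poly}(n,s)\,m^\alpha$, for a fixed $\alpha<1$. Complexity means description length in the first paper, and the VC dimension of the possible outputs in the second. Either kind of algorithm yields a proper learner. They left open whether anything is lost in this reduction.

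**Open Problem 1** (Blumer et al., 1989; Board and Pitt, 1992)**.** *Does every class that is properly learnable in polynomial time have an Occam algorithm?*

Board and Pitt (1992) proved that the answer is yes for classes *closed under exception lists*. In such a class, one can efficiently flip the labels of any listed points, at a cost in length roughly linear in their number. Their algorithm learns the empirical distribution to moderate accuracy and then patches the mistakes. They asked how far the closure hypothesis can be weakened. A natural first case allows patches of only one sign.

**Open Problem 2** (after Board and Pitt, 1992)**.** *Does the converse hold for classes that contain all singletons and are closed under unions?*

Both problems are computational. With unlimited time, one could output the shortest consistent hypothesis, so any counterexample needs a hardness assumption. Yet consistency itself cannot be the hard task, because every proper learner can be used to find consistent hypotheses (Pitt and Valiant, 1988). To our knowledge, both problems have remained open.

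We construct a class for which fitting the sample is easy, generalizing is easy, and doing both at once is intractable.

### 1.1 Results

Our contributions fall into three groups.

- **Description length.** Every properly learnable class has a length-Occam algorithm if and only if $\mathsf{NP}=\mathsf{RP}$ (Theorem 3.2). This settles the length version of Open Problem 1 under the weakest possible assumption.

- **VC dimension and one-sided exceptions.** If one-way functions exist, some properly learnable class has no Occam algorithm even in the VC sense (Theorem 3.4). The class contains all finite sets and is closed under unions, so both open problems have negative answers. The lower bound survives any re-encoding that changes concept sizes only polynomially.

- **The exact cost in training error.** Suppose a proper learner outputs hypotheses of length $\mathrm{poly}(n,s)\,\varepsilon^{-a}$. For $a<1$ an Occam algorithm exists, while both counterexamples above have $a=1$. For $a>1$, one can generalize with at most $m^\beta$ training errors whenever $\beta>1-1/a$ (Theorem 4.1). If one-way functions exist, no $\beta<1-1/a$ suffices in general: an efficient proper algorithm that fits this closely can be forced to have population error above $3/4$ (Theorem 4.2). This excludes every condition that would make an efficient, consistent, proper algorithm generalize, however simplicity is measured.

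### 1.2 Techniques

**Poisoned fallbacks.** We start from the poisoned first-Cantor class of Asilis et al. (2026). In that class, the target cannot be identified from typical samples. The class also contains *fallbacks*, each of which is accurate except at its own marker point. A proper learner succeeds by choosing the fallback whose marker is observed least often. A sample containing every marker leaves a consistent learner with no fallback to use.

Their obstruction is statistical and uses infinitely many labels. With two labels, the shortest consistent hypothesis always generalizes. We therefore hide the target computationally, so that writing it down requires a satisfying assignment or a secret key.

**Pricing the markers.** A second difficulty is that our learner must reach any inverse-polynomial error without finding the target. It needs more than any fixed polynomial number of markers, and then every polynomial-size sample misses one. We respond by making later markers more expensive. If the $j$th fallback has length at least $j$, a sample containing the early markers leaves only long fallbacks. This defeats length-Occam algorithms.

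**Paying with examples.** Length alone does not defeat the VC version, because long fallbacks can still form a simple family. In our main construction, the price is paid in positive examples. These are signed messages, and the $j$th fallback must exhibit $j^a$ distinct ones.

An algorithm holding $m$ examples cannot forge more, so it can afford only the markers $j\le m^{1/a}$. The hard distribution shows each of these about $m^{1-1/a}$ times or more. Additional data therefore unlocks new fallbacks, but it also contradicts each of them. Any other hypothesis the algorithm can afford accepts only polynomially many of the signed messages, and so does not generalize.

**Reading off the payment.** A fallback displays its signed messages as paths in a binary tree rooted at its marker. They can then be recovered from any circuit that evaluates the fallback. For this reason, the lower bound does not depend on the syntax of the hypotheses.

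### 1.3 Related work

**Converses to Occam's razor.** The closest earlier result is the theorem of Board and Pitt (1992), which Keinath-Esmail (2023) refined to remove a dependence on the confidence parameter. Schapire (1990) used boosting to show that learning implies compression when the hypothesis may leave the class. Li, Tromp and Vitányi (2003) gave a Kolmogorov-complexity razor and extended the converse to classes closed under majorities of three. All these converses use a closure property or improper hypotheses. Kearns and Li (1993) studied Occam algorithms that may misclassify part of the sample. Our Theorem 4.1 is the Board–Pitt argument without its patching step; the matching lower bound is new.

**Proper learning and interpolation.** Shalev-Shwartz et al. (2010) showed that, for general losses, a problem can be learnable although empirical risk minimization fails. Daniely and Shalev-Shwartz (2014) separated proper from improper multiclass learning. Building on their class, Asilis et al. (2026) showed that proper multiclass learners can be forced to make any sublinear number of training errors. We take from them both the poisoned fallbacks and the least-observed-marker rule. In binary classification without time bounds, properness costs at most a logarithmic factor in sample complexity; see Bousquet et al. (2020).

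**Signatures in learning theory.** Angluin and Kharitonov (1995) used signatures to prevent a learner from manufacturing useful examples. Dwork et al. (2009) used them for the hardness of generating private synthetic data, and Bun and Zhandry (2016) for the hardness of private learning with a prescribed representation. We use the same device to limit the supply of fallbacks.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. A **concept** is a subset of $\Sigma^*$, identified with its indicator function. A **representation class** $\mathcal C$ consists of a language $R\in\mathsf P$ and a concept $c_r$ for each $r\in R$, such that $x\in c_r$ is decidable in time $\mathrm{poly}(|r|+|x|)$. The **size** of a concept is the length of its shortest representation.

Integers are written in binary. Tuples and lists are encoded with linear overhead, and a list is at least as long as its number of entries. Tuples of different kinds carry different tags, so they are distinct strings.

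An **$(n,s)$-sample** $S$ is a sequence of points of $\Sigma^{\le n}$ labeled by a concept of size at most $s$, where $n,s\ge1$. We write $m$ for its length and $\mathrm{err}_S(h)$ for the number of its examples that $h$ misclassifies.

The class is **properly learnable** if some randomized algorithm has the following guarantee. It receives $n,s,\varepsilon,\delta$ and independent examples from any distribution $D$ on $\Sigma^{\le n}$, labeled by any concept $c$ of size at most $s$. In time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$, it outputs $r\in R$ such that $L_D(c_r,c)\le\varepsilon$ with probability at least $1-\delta$.

For rational $a>0$, the class is **$a$-learnable** if it has such a learner whose outputs at $\delta=1/2$ have length at most $p(n,s)\,\varepsilon^{-a}$, for some polynomial $p$. Running time bounds output length, so every properly learnable class is $a$-learnable for some $a$.

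### 2.1 Occam algorithms

**Definition 2.1.** Let $O$ be a randomized algorithm that receives $n$, $s$ and an $(n,s)$-sample, and runs in time $\mathrm{poly}(n,s,m)$. Let $p$ be a polynomial and let $0\le\alpha<1$.

1. $O$ is a **length-Occam algorithm** if, on every such sample, with probability at least $1/2$ it outputs a consistent $r\in R$ with $|r|\le p(n,s)m^\alpha$.
2. $O$ is a **dimension-Occam algorithm** if, on every such sample, with probability at least $1/2$ it outputs a consistent $r\in R$ with $c_r\in\mathcal H_{n,s,m}$. Here $\mathcal H_{n,s,m}$ is a family fixed in advance whose VC dimension on $\Sigma^{\le n}$ is at most $p(n,s)m^\alpha$.

Counting short strings shows that the first notion implies the second. We place no computability requirement on $\mathcal H_{n,s,m}$.

### 2.2 Cryptographic conditions

We write PPT for probabilistic polynomial time. A function of the security parameter $\lambda$ is **negligible** if it is $\lambda^{-\omega(1)}$. We use the existence of strongly unforgeable signatures.

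**Theorem 2.2** (Rompel, 1990; Goldreich, 2004, Section 6.5.2)**.** *If one-way functions exist, there is a polynomial-time signature scheme $(\mathrm{Gen},\mathrm{Sign},\mathrm{Ver})$, with deterministic verification, satisfying the following.*

1. *For every key pair that $\mathrm{Gen}$ can output, every signature produced by $\mathrm{Sign}$ is accepted.*
2. *A PPT algorithm given the verification key and a signing oracle has negligible probability of outputting an accepted message–signature pair that the oracle did not produce.*

Fix such a scheme. We may assume that verification keys begin with $1^\lambda0$, and we call any string $v$ of this form a **key**. A **seed** for $v$ is a coin string $\rho$, of the length used by $\mathrm{Gen}(1^\lambda)$, on which $\mathrm{Gen}$ produces the verification key $v$.

Let the polynomial $\ell(\lambda)$ bound the length of signatures on $\lambda$-bit messages, and put
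$$K_v=\{\langle v,u,\sigma\rangle:\ u\in\Sigma^\lambda,\ |\sigma|\le\ell(\lambda),\ \mathrm{Ver}(v,u,\sigma)=1\}.$$
These sets are pairwise disjoint. For a seed $\rho$ of $v$, let $Q_\rho$ be the distribution on $K_v$ obtained by signing a uniformly random $u\in\Sigma^\lambda$. Every point has $Q_\rho$-mass at most $2^{-\lambda}$.

**Lemma 2.3.** *Let $q=q(\lambda)$ be a polynomial, and let $\rho$ be a uniformly random seed with key $v$. Suppose a PPT algorithm receives $v$ and $q$ independent draws from $Q_\rho$, and outputs a list of strings. The probability that the list contains a seed for $v$, or more than $q$ distinct members of $K_v$, is negligible.*

*Proof.* Any seed for $v$ yields a signing key for $v$. By part 1 of Theorem 2.2, signing $q+1$ distinct messages then gives $q+1$ distinct members of $K_v$. In either case, we therefore obtain a member of $K_v$ different from all the draws. The draws can be generated with a signing oracle, so part 2 applies. ∎

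## 3 Proper Learning Without Occam Algorithms

We first treat description length, where a simple pricing of the markers suffices. We then give the main construction.

### 3.1 The converse for description length

Our first class uses three kinds of points. For each Boolean formula $\varphi$ there is a point $e_\varphi$, and for each assignment $z$ there is a point $\langle\varphi,z\rangle$. For each $j\ge1$ there is a block $B_j=\{\langle j,i\rangle:1\le i\le j\}$.

**Definition 3.1.** The class $\mathcal C_{\mathrm{SAT}}$ consists of the finite sets $F\subseteq\Sigma^*$ with the following property. Whenever $e_\varphi\in F$, either $F$ contains $\langle\varphi,z\rangle$ for some satisfying assignment $z$, or $F$ contains an entire block $B_j$. Each set is represented by listing its elements.

**Theorem 3.2.** *The class $\mathcal C_{\mathrm{SAT}}$ is $1$-learnable. Moreover, the following are equivalent:*

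1. *every properly learnable class has a length-Occam algorithm;*
2. *$\mathcal C_{\mathrm{SAT}}$ has a length-Occam algorithm;*
3. *$\mathsf{NP}=\mathsf{RP}$.*

*Proof.* Representations can clearly be recognized and evaluated in polynomial time.

**Proper learnability.** Take an $(n,s)$-sample $S$ and an integer $J\ge1$. Let $S^+$ be its set of positive points. The target lists all its points, so $|S^+|\le s$. By Lemma A.1, there is a $j\le\min\{J,2^{n+1}\}$ such that at most $m/J$ examples lie in $B_j$.

The set $S^+\cup B_j$ belongs to the class and misclassifies examples only in $B_j$. It has at most $s+J$ points, each of length $O(n)$. Lemma A.3 now gives $1$-learnability. In particular, (1) implies (2).

**An Occam algorithm decides satisfiability.** Assume (2), with parameters $p$ and $\alpha$, where we may take $\alpha$ rational. Given $\varphi$, set $n=s=C|\varphi|$, where the constant $C$ is large enough to accommodate the list $\{e_\varphi,\langle\varphi,z\rangle\}$. Let $m\ge2$ be the least integer with $p(n,s)m^\alpha<m$. It is polynomial in $|\varphi|$.

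Form the sample that labels $e_\varphi$ positive and labels $\langle j,1\rangle$ negative for $1\le j<m$. Its points have length at most $n$ once $|\varphi|$ is large. If $z$ satisfies $\varphi$, this is an $(n,s)$-sample of the concept $\{e_\varphi,\langle\varphi,z\rangle\}$.

In that case, with probability at least $1/2$, the algorithm returns a consistent set $F$ with fewer than $m$ points. Consistency forces $e_\varphi\in F$ and prevents $F$ from containing $B_j$ for $j<m$. The size bound prevents it from containing $B_j$ for $j\ge m$. Hence $F$ contains a satisfying assignment. Running the algorithm with a clock and checking its output places satisfiability in $\mathsf{RP}$, which proves (3).

**The remaining implication.** Assume (3) and fix any representation class. Deciding whether a given string extends to a consistent representation of length at most $s$ is an $\mathsf{NP}$ problem, with $s$ in unary. After error reduction, prefix search finds such a representation with probability at least $1/2$. This is a length-Occam algorithm with $\alpha=0$. ∎

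This class does have a dimension-Occam algorithm: output $S^+$ together with the first unobserved block. A stronger separation must prevent the algorithm from using that block.

### 3.2 The converse for VC dimension

For each integer $j\ge0$, define the block $P_j=\{\langle j,y\rangle:y\in\Sigma^*\}$. We view it as a binary tree. Its root, where $y$ is empty, is the **marker** $p_j$. The blocks are disjoint from each other and from every $K_v$.

A set $F$ **displays** the string $y$ in block $j$ if $\langle j,y'\rangle\in F$ for every prefix $y'$ of $y$, including the empty string and $y$ itself.

**Definition 3.3** (Licensed class)**.** Fix a rational $a\ge1$. A finite set $F\subseteq\Sigma^*$ **licenses** a key $v$ if at least one of the following holds:

- $F$ displays a seed for $v$ in block $0$;
- for some $j\ge1$, $F$ displays at least $j^a$ distinct members of $K_v$ in block $j$.

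A representation in $\mathcal C_a$ is a pair of lists $(F,V)$, where $F$ is a finite set of strings and $V$ is a finite set of keys licensed by $F$. It represents the concept
$$F\cup\bigcup_{v\in V}K_v.$$

A license of the second kind forces $p_j\in F$, and so produces a poisoned fallback. The hard targets use the first kind. For a seed $\rho$ with key $v$, put
$$c_\rho=K_v\cup\{\langle0,y\rangle:y\text{ is a prefix of }\rho\}.$$
This concept labels every marker $p_j$ with $j\ge1$ negative.

**Theorem 3.4.** *Assume that one-way functions exist. For every rational $a\ge1$, the class $\mathcal C_a$ contains all finite sets, is closed under unions, and is $a$-learnable. It has no dimension-Occam algorithm.*

We first describe the hypotheses that an efficient algorithm can produce. Fix polynomials $b,n,s$ such that, for every key $v$ generated at parameter $\lambda$:

- all seeds for $v$ and all members of $K_v$ have length at most $b(\lambda)$;
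- all members of $K_v$, and all points $\langle j,y\rangle$ with $j\le2^\lambda$ and $|y|\le b(\lambda)$, have length at most $n(\lambda)$;
- the concepts $c_\rho$ have size at most $s(\lambda)$.

Call a circuit on $\Sigma^{\le n(\lambda)}$ **$t$-proper** if it agrees there with some concept of $\mathcal C_a$ of size at most $t$. The algorithm producing the circuit need not know a representation of that concept.

**Lemma 3.5.** *Let $q=q(\lambda)$ and $t=t(\lambda)$ be polynomials, and let $\rho$ be a uniformly random seed with key $v$. Suppose a PPT algorithm receives $v$ and $q$ independent draws from $Q_\rho$, and outputs a circuit $h$. Except with negligible probability, if $h$ is $t$-proper then at least one of the following holds:*

1. *$\Pr_{x\sim Q_\rho}[h(x)=1]\le t\,2^{-\lambda}$;*
2. *$h(p_j)=1$ for some $1\le j\le q^{1/a}$.*

*Proof.* Take $\lambda$ large enough that $t\le2^\lambda$. We extract a list of strings from $h$ as follows. For each $j\in\{0,\dots,t\}$, search the tree $P_j$ from its root to depth $b(\lambda)$. Enter only points accepted by $h$, and stop after entering $t$ points of that tree. Output $y$ for every point $\langle j,y\rangle$ entered. This takes polynomial time for every $h$.

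Suppose $h$ agrees with a representation $(F,V)$ of length at most $t$, and that both conclusions fail. If $v\notin V$, then $h$ accepts at most $|F|\le t$ members of $K_v$, which gives (1). Thus $v\in V$, and $F$ licenses $v$.

Within the searched trees, $h$ accepts exactly the points of $F$, and there are at most $t$ of them. The search therefore outputs every string of length at most $b(\lambda)$ that $F$ displays in a block $j\le t$.

If the license is of the first kind, the list contains a seed for $v$. Otherwise, $F$ displays at least $j^a$ members of $K_v$ in some block $j\ge1$. Then $j\le j^a\le|F|\le t$, so the list contains all of them. Moreover, $h(p_j)=1$. Since (2) fails, $j^a>q$, and the list contains more than $q$ distinct members of $K_v$.

By Lemma 2.3, these outcomes have negligible probability. ∎

*Proof of Theorem 3.4.* We take the claims in order.

**Representation and closure.** By scanning $F$, we can list the strings it displays in each block. We can then test in polynomial time whether each is a seed for $v$ or a member of $K_v$. Representations can therefore be recognized and evaluated in polynomial time.

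The pair $(F,\varnothing)$ represents an arbitrary finite set. Enlarging $F$ preserves its licenses. Hence $(F\cup F',V\cup V')$ is a valid representation of the union of $(F,V)$ and $(F',V')$.

**Proper learnability.** Take an $(n,s)$-sample $S$ with positive set $S^+$, and an integer $J\ge1$. Call a key $v$ *supported* if $K_v$ contains at least $J^a$ points of $S^+$ and no negative example. Let $V$ be the set of supported keys, which can be read from the sample.

By Lemma A.1, choose $1\le j\le\min\{J,2^{n+1}\}$ such that at most $m/J$ examples lie in $P_j$. For each $v\in V$, choose $Y_v\subseteq S^+\cap K_v$ with $|Y_v|=\lceil j^a\rceil$. Output $(F_1\cup F_2,V)$, where
$$F_1=S^+\setminus\bigcup_{v\in V}K_v,\qquad
F_2=\Big\{\langle j,y\rangle:y\text{ is a prefix of a member of }\bigcup_{v\in V}Y_v\Big\}.$$

The set $F_2$ licenses every key in $V$, so this is a valid representation. It accepts every positive example. Any negative example it accepts lies in $F_2\subseteq P_j$. It therefore makes at most $m/J$ errors.

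To bound its length, represent the target by $(F^*,V^*)$ with $|F^*|+|V^*|\le s$.

- Each supported key either belongs to $V^*$ or has $K_v\cap F^*\ne\varnothing$. The sets $K_v$ are disjoint, so $|V|\le s$.
- Each point of $F_1$ lies in $F^*$, or in $K_v$ for an unsupported $v\in V^*$. Such a $K_v$ contains no negative example, so it contains fewer than $J^a$ points of $S^+$. Hence $|F_1|\le sJ^a$.
- Each member of $Y_v$ has at most $n+1$ prefixes. Hence $|F_2|\le2sJ^a(n+1)$.

Every listed string has length $O(n)$, so the output has length $O(sn^2J^a)$. Lemma A.3 shows that $\mathcal C_a$ is $a$-learnable.

**Failure of every Occam algorithm.** Suppose $O$ is a dimension-Occam algorithm with parameters $p$ and $\alpha$. Put $n=n(\lambda)$ and $s=s(\lambda)$, and let $C_0$ be the constant in Lemma A.4. Since $\alpha<1$, there is a polynomial $q=q(\lambda)$ such that
$$q\ge C_0\big(p(n,s)(2q)^\alpha+1\big).$$

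For a random seed $\rho$, give $O$ a sample consisting of $q$ independent draws from $Q_\rho$, labeled positive, and the markers $p_1,\dots,p_q$, labeled negative. For large $\lambda$, this is an $(n,s)$-sample of $c_\rho$ of length $2q$.

With probability at least $1/2$, the output is consistent and belongs to $\mathcal H_{n,s,2q}$. By Lemma A.4, with probability at least $3/4$, every member of that family containing all the draws has $Q_\rho$-mass at least $1/2$. With probability at least $1/4$, the output therefore has mass at least $1/2$ and rejects all of $p_1,\dots,p_q$.

The length of the output is bounded by the running time of $O$, which is at most a polynomial $t(\lambda)$. We can thus convert it efficiently into a $t$-proper circuit. For large $\lambda$, this circuit violates both conclusions of Lemma 3.5 with probability at least $1/4$, a contradiction. ∎

The theorem shows that Board and Pitt need exceptions of both signs.

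**Corollary 3.6.** *Assume that one-way functions exist. Neither closure under adding finitely many points nor closure under deleting finitely many points guarantees that a properly learnable class has an Occam algorithm. This holds even when the only cost of an exception is that of listing it.*

*Proof.* For additions, use $\mathcal C_1$ and append the points to $F$. For deletions, complement every concept of $\mathcal C_1$. Flipping all labels transfers learners and Occam algorithms between the two classes. ∎

**Remark 3.7** (Changing the encoding)**.** Lemma 3.5 uses $h$ only by evaluating it. The lower bound therefore holds for every representation class with the same concepts and polynomially related sizes, even if there is no efficient translation between the two encodings. Some control of size is unavoidable: as with DNF formulas, every function on $\Sigma^{\le n}$ has a sufficiently long representation in $\mathcal C_a$.

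## 4 The Exact Scale of Efficient Noninterpolation

We now ask how closely an efficient proper learner can fit its sample while still generalizing. The upper bound follows the argument of Board and Pitt (1992).

**Theorem 4.1.** *Let $\mathcal C$ be $a$-learnable.*

1. *If $a<1$, then $\mathcal C$ has a length-Occam algorithm.*
2. *If $a\ge1$ and $1-1/a<\beta<1$, then there are $\alpha<1$, a polynomial $p'$ and a PPT algorithm with the following guarantee. On every $(n,s)$-sample, with probability at least $1/2$, it outputs a representation of length at most $p'(n,s)m^\alpha$ that makes at most $m^\beta$ errors.*

*Proof.* Given $S$, draw an integer uniformly from $\{1,\dots,2^{\lceil\log_2m\rceil}\}$, reduce it modulo $m$, and return the corresponding example. Each position has probability at least $1/(2m)$. Run the learner on this distribution with accuracy $\varepsilon$ and $\delta=1/2$. Its output has length at most $p(n,s)\varepsilon^{-a}$. With probability at least $1/2$, it makes at most $2\varepsilon m$ errors on $S$.

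For (1), take $\varepsilon=1/(3m)$. The output then makes no errors and has length at most $3p(n,s)m^a$.

For (2), choose a rational $\gamma$ with $1-\beta\le\gamma<1/a$, and take $\varepsilon=1/(2\lceil m^\gamma\rceil)$. The output makes at most $m^{1-\gamma}\le m^\beta$ errors and has length at most $4^ap(n,s)m^{a\gamma}$. ∎

By Lemma A.2, these outputs generalize. On an i.i.d. sample, with probability at least $1/4$, the output in (2) meets the stated bounds and has population error
$$O\Big(m^{\beta-1}+\sqrt{p'(n,s)\,m^{\alpha-1}}\Big).$$

For the lower bound, we use a single distribution for all sample sizes. Let $\Lambda$ be the largest power of two not exceeding $\lambda$. Define $D_\rho$ as follows:

- With probability $7/8$, draw a point from $Q_\rho$.
- Otherwise, choose $i$ uniformly from $\{1,\dots,\Lambda\}$, choose $j$ uniformly from $\{1,\dots,2^i\}$, and return $p_j$.

This distribution is supported on $\Sigma^{\le n(\lambda)}$ and can be sampled efficiently given $\rho$.

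**Theorem 4.2.** *Assume that one-way functions exist, and fix a rational $a>1$. Let $t=t(\lambda)$ and $m=m(\lambda)$ be polynomials with $m^{1-1/a}\ge\lambda^2$. Choose a uniformly random seed $\rho$, and let $S\sim D_\rho^m$ be labeled by $c_\rho$. For every PPT algorithm that receives $1^\lambda$ and $S$, the probability of outputting a $t$-proper circuit $h$ with*
$$\mathrm{err}_S(h)<\frac{m^{1-1/a}}{32\lambda}
\qquad\text{and}\qquad
L_{D_\rho}(h,c_\rho)\le\frac34$$
*is negligible.*

*Proof.* **Every affordable marker is observed often.** Let $1\le j\le m^{1/a}$. Since $\Lambda>\lambda/2$, we have $j\le2^\Lambda$ for large $\lambda$. The index $i=\max\{1,\lceil\log_2j\rceil\}$ satisfies $j\le2^i\le2j$, so
$$D_\rho(p_j)\ge\frac18\cdot\frac1\Lambda\cdot\frac1{2j}\ge\frac1{16\lambda j}.$$
The number of occurrences of $p_j$ in $S$ is therefore binomial with mean at least
$$\mu=\frac{m^{1-1/a}}{16\lambda}\ge\frac\lambda{16}.$$
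By a Chernoff bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}$. Except with probability $me^{-\lambda/128}$, all these markers appear at least $\mu/2$ times, always with a negative label.

**Every affordable hypothesis fails one requirement.** The sample $S$ can be generated from $v$ and $m$ draws from $Q_\rho$, so Lemma 3.5 applies with $q=m$. Except with negligible probability, a $t$-proper output satisfies one of its two conclusions.

Under the first conclusion, for large $\lambda$,
$$L_{D_\rho}(h,c_\rho)\ge\tfrac78(1-t2^{-\lambda})>\tfrac34.$$
Under the second, $h$ accepts a marker $p_j$ with $1\le j\le m^{1/a}$ and errs on every occurrence of it. Hence $\mathrm{err}_S(h)\ge\mu/2=m^{1-1/a}/(32\lambda)$. ∎

**Corollary 4.3.** *Assume that one-way functions exist. Let $a>1$ be rational and let $\beta<1-1/a$. There is no PPT algorithm and polynomial $p$ with the following guarantee for $\mathcal C_a$. For all $n,s$, every target of size at most $s$, every distribution on $\Sigma^{\le n}$ and every sample size $m\ge p(n,s)$, with probability at least $1/4$ the algorithm outputs a representation with at most $p(n,s)m^\beta$ training errors and population error at most $3/4$.*

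*Proof.* Put $n=n(\lambda)$ and $s=s(\lambda)$. Choose a polynomial $m(\lambda)\ge p(n,s)$ large enough that $m^{1-1/a}\ge\lambda^2$ and $p(n,s)m^\beta<m^{1-1/a}/(32\lambda)$. Let the polynomial $t(\lambda)$ bound the algorithm's running time. The guarantee holds for every pair $(c_\rho,D_\rho)$, and hence for a random one. This contradicts Theorem 4.2. ∎

Since $\mathcal C_a$ is $a$-learnable, Theorem 4.1 and Corollary 4.3 identify $1-1/a$ as the exact exponent.

## 5 Conclusion

Under standard assumptions, efficient proper learning is strictly more powerful than Occam's razor. A converse survives if the compressed hypothesis may misclassify $m^\beta$ examples for some $\beta<1$, but no single such exponent works for all classes. Poisoned fallbacks thus obstruct interpolation even with two labels, once running time is limited.

Two questions remain. For the VC version of the razor, we show that $\mathsf{NP}\ne\mathsf{RP}$ is necessary for a counterexample and that one-way functions are sufficient. We have not closed the gap between these assumptions. Our classes are also built for the purpose, and it would be interesting to find a familiar class with the same behavior.

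## A Auxiliary Lemmas

### A.1 Choosing a rarely observed block

**Lemma A.1.** *Let $Z_1,Z_2,\dots$ be disjoint sets of strings, let $S$ consist of $m$ examples from $\Sigma^{\le n}$, and let $J\ge1$. Let $j$ be the least index in $\{1,\dots,J\}$ minimizing the number of examples in $Z_j$. Then at most $m/J$ examples lie in $Z_j$, and $j\le2^{n+1}$.*

*Proof.* The first claim follows by averaging. The second is immediate if $J\le2^{n+1}$. Otherwise, since $|\Sigma^{\le n}|<2^{n+1}$, one of the first $2^{n+1}$ sets contains no example. ∎

### A.2 Generalization bounds

**Lemma A.2.** *Fix $B\ge0$, a distribution $D$ and a target $c$. With probability at least $1-\delta$ over an i.i.d. sample $S$ of length $m$, every representation $r$ of length at most $B$ satisfies*
$$L_D(c_r,c)\le\frac{\mathrm{err}_S(c_r)}m+\sqrt{\frac{B+1+\ln(1/\delta)}{2m}}.$$

*Proof.* Apply Hoeffding's inequality and a union bound over the fewer than $2^{B+1}$ representations. ∎

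**Lemma A.3.** *Let $p$ be a polynomial. Suppose a deterministic algorithm takes any $(n,s)$-sample and any integer $J\ge1$, and in time $\mathrm{poly}(n,s,m,J)$ returns a representation of length at most $p(n,s)J^a$ that makes at most $m/J$ errors. Then the class is $a$-learnable.*

*Proof.* Set $J=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $B=p(n,s)J^a$. Run the algorithm on
$$m=\big\lceil2\varepsilon^{-2}\big(B+1+\ln(1/\delta)\big)\big\rceil$$
examples. Both terms in Lemma A.2 are at most $\varepsilon/2$. The running time is polynomial, and the output has length at most $3^ap(n,s)\varepsilon^{-a}$. ∎

The last lemma is the $\varepsilon$-net theorem at constant accuracy and confidence, applied to the complements of a family.

**Lemma A.4** (Blumer et al., 1989)**.** *There is a universal constant $C_0$ with the following property. Let $\mathcal H$ have VC dimension at most $d$ on a finite domain, let $Q$ be a distribution on that domain, and let $q\ge C_0(d+1)$. With probability at least $3/4$ over $q$ independent draws from $Q$, every member of $\mathcal H$ containing all the draws has $Q$-mass at least $1/2$.*
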